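# Limits of a Common Variable Bandwidth in Varying-Coefficient Models with Many Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lee estimate the $p$ coefficient functions of a varying-coefficient model by one local polynomial fit of odd degree $q$ with a common variable bandwidth. We find the smallest worst-case risk of this method, and of all estimators that, like it, commute with rotations of the covariates. We assume a uniform index, independent standard normal covariates, normal errors, bounded coefficient functions whose $q$th derivatives have bounded variation, bandwidths in a polynomial range, and $\log n\ll p\ll n^{2/3}$.

For $q=1$ the minimax risk per coefficient has order $n^{-4/5}$. The best common variable bandwidth gives $\min(p^{1/5}n^{-4/5},n^{-3/4})$, even when chosen with knowledge of the realized error. The best rotation-equivariant estimator gives $\min(n^{-4/5}+p/n,\,n^{-3/4})$. When $p/n^{1/4}\to\infty$ we obtain exact constants. Varying the bandwidth away from the endpoints then gains nothing in the worst case, and no equivariant estimator improves on a nonadaptive Epanechnikov fit by more than 8.6%.

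*AMS subject classifications:* primary 62G08; secondary 62C20, 62G20.

*Key words and phrases:* varying-coefficient models, variable bandwidth, spatial adaptation, equivariance, information inequality, exact minimax constant.

## 1. INTRODUCTION

A curve that is rough in a few places and smooth elsewhere calls for an amount of smoothing that changes with location. For a single curve this is well understood. Over classes defined by total variation, linear smoothers miss the minimax rate (Donoho and Johnstone, 1998). The rate is attained by locally adaptive splines (Mammen and van de Geer, 1997) and by kernel estimators with a variable bandwidth (Lepski *et al.*, 1997). Fan and Gijbels (1995) gave a practical variable bandwidth selector for local polynomial fitting.

Zhang and Lee (2000) carried that selector over to the varying-coefficient model of Hastie and Tibshirani (1993),

$$Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon=\mathbf a(U)^TX+\varepsilon. \tag{1.1}$$

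They recommend a variable bandwidth for spatially inhomogeneous coefficient functions, and they let all coefficients share it because the coefficients are taken to be about equally smooth. For fixed $p$, they study how closely their selector approaches the theoretical optimal variable bandwidth.

A common bandwidth is known to be costly when the degrees of smoothness differ (Fan and Zhang, 1999). For growing $p$ and inhomogeneous coefficients, Klopp and Pensky (2015) found the minimax rate up to logarithmic factors, using a block Lasso. To our knowledge, it has not been determined what a common variable bandwidth can achieve when the coefficients are many, inhomogeneous and equally smooth.

We answer this question for a normal design and a total variation class. The theoretical optimal variable bandwidth misses the minimax rate by a factor of order $p^{1/(2q+3)}$ until $p$ reaches $n^{1/(2q+2)}$. From then on it has the rate of a constant bandwidth. No other selector does better.

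We then ask whether a more elaborate method of the same kind could help, for instance one with a data-driven kernel or degree, or a bandwidth depending on $X$. Such methods are equivariant under rotations of $X$ whenever their tuning is invariant. We prove a finite-sample lower bound for all equivariant estimators and determine their minimax rate. Beyond the same threshold we also determine their minimax constant, which turns out to be approached by fits that do not adapt at all.

Several ideas used here have earlier sources. Stein (1956) applied the information inequality to spherically symmetric estimators, Beran (1996) related equivariance to linear minimax bounds, and Wahl (2022) developed information inequalities along group orbits for principal components. Ng (2004) showed that rotation-invariant algorithms cannot exploit the sparsity of a coefficient vector. In our least favourable examples there is no such sparsity to exploit; what is lost is spatial adaptation. Negahban and Wainwright (2011) showed that joint regularization can hurt when supports overlap little, which is analogous to the effect of a common bandwidth.

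Section 2 defines the estimators and risks, and Section 3 states the results. Section 4 works out the local linear case. All proofs are in Section 5.

## 2. ESTIMATION METHODS AND RISK CRITERIA

We observe $n$ independent copies $(U_i,X_i,Y_i)$ from (1.1), with $U_i\in[0,1]$ and $X_i\in\mathbb R^p$. Let $\mathscr D$ denote the observed covariates. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix.

Fix an odd integer $q$ and $L>0$, and put $s=q+1$. Let $\mathcal A$ be the set of $\mathbf a=(a_1,\dots,a_p)^T$ such that, for each $j$, $\sup|a_j|\le L$ and

$$a_j(u)=P_j(u)+\int_{[0,1]}\frac{(u-x)_+^q}{q!}\,\mu_j(dx),\qquad |\mu_j|([0,1])\le L. \tag{2.1}$$

Here $P_j$ is a polynomial of degree at most $q$ and $\mu_j$ is a signed measure. Thus every $a_j^{(q)}$ has total variation at most $L$.

The estimator $\hat{\mathbf a}_h(u)$ of Zhang and Lee is the vector $\beta_0$ in the minimizer of

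$$\sum_{i=1}^n\Big\{Y_i-\sum_{l=0}^q(U_i-u)^lX_i^T\beta_l\Big\}^2K\Big(\frac{U_i-u}{h}\Big),\qquad \beta_l\in\mathbb R^p. \tag{2.2}$$

When $U$ is uniform and $E(XX^T\mid U)=I_p$, their criteria (2.6) and (2.7) become

$$\mathrm{MSE}(\hat{\mathbf a},\mathbf a)=E\|\hat{\mathbf a}-\mathbf a\|^2,\qquad M(u,h)=E\{|\hat{\mathbf a}_h(u)-\mathbf a(u)|^2\mid\mathscr D\}.$$

The theoretical optimal variable bandwidth $h_{opt}(u)$ minimizes $M(u,h)$ over a range $\mathcal H$.

Rare degenerate samples can make the unconditional risk of a local fit infinite. When computing unconditional risks, we therefore set an undefined fit to zero and project the value of the fit onto the ball of radius $2L\sqrt p$. Projection never increases the error for $\mathbf a\in\mathcal A$, so our lower bounds also hold without it.

An estimator is *equivariant* if, for every orthogonal matrix $O$, replacing each $X_i$ by $OX_i$ replaces $\hat{\mathbf a}$ by $O\hat{\mathbf a}$. The fit (2.2) is equivariant whenever its kernel, degree and bandwidth are unchanged by this operation. This covers cross-validation, and it covers the selector of Zhang and Lee with nonrandom or invariant pilot bandwidths.

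The worst-case risk per coefficient is $p^{-1}\sup_{\mathbf a\in\mathcal A}\mathrm{MSE}(\hat{\mathbf a},\mathbf a)$. We denote its infimum

- over all estimators by $R_{all}$;
- over equivariant estimators by $R_{eq}$;
- over fits (2.2) with any data-driven bandwidth $\hat h(u)\in\mathcal H$ by $R_{var}$;
- over fits (2.2) with a nonrandom constant $h\in\mathcal H$ by $R_{con}$.

Its value for the bandwidth $h_{opt}(u)$ is denoted by $R_{opt}$. Finally, let

$$R_{ideal}=p^{-1}\sup_{\mathbf a\in\mathcal A}E\int_0^1\inf_{h\in\mathcal H}|\hat{\mathbf a}_h(u)-\mathbf a(u)|^2\,du.$$

This is the risk of choosing the bandwidth with hindsight at every point, so $R_{ideal}\le\min(R_{opt},R_{var})$.

Let $\Gamma=(\int t^{i+j}K(t)\,dt)_{0\le i,j\le q}$. The equivalent kernel and its Peano kernel are

$$K^*(t)=e_1^T\Gamma^{-1}(1,t,\dots,t^q)^TK(t),\qquad \psi(x)=\frac1{q!}\Big\{\int K^*(t)(t-x)_+^q\,dt-(-x)_+^q\Big\}. \tag{2.3}$$

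## 3. MAIN RESULTS

The following conditions will be used, with $q,L,\sigma,K,\alpha,\beta$ fixed as $n\to\infty$.

(1) $U$ is uniform on $[0,1]$, $X\sim N(0,I_p)$, $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and the three are independent.

(2) $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.

(3) $\mathcal H=[n^{-\beta},n^{-\alpha}]$, where $0<\alpha\le1/(2s+1)$ and $1/3\le\beta<1$.

(4) $p/\log n\to\infty$ and $p/n^{1-\beta}\to0$.

The first result holds for every sample size and at each individual $\mathbf a$.

**THEOREM 1.** *Assume condition* (1). *Let $p\ge2$, let $\mathbf a$ be bounded, and let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $G=\int_0^1\mathbf a(u)\mathbf a(u)^Tdu$. Put*

$$\tau=\frac{p\sigma^2}{n},\qquad N(\mathbf a)=\sum_{k=1}^p\frac{\gamma_k}{\gamma_k+\tau}.$$

*Every equivariant estimator satisfies*

$$\mathrm{MSE}(\hat{\mathbf a},\mathbf a)\ \ge\ \frac{\sigma^2}{n}\sum_{k<l}\frac{\gamma_k+\gamma_l}{\gamma_k+\gamma_l+\tau}\ \ge\ \frac{\sigma^2}{n}N(\mathbf a)\max\Big\{p-1-N(\mathbf a),\ \frac{p-1}2\Big\}.$$

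*Remark.* The quantity $\tau N(\mathbf a)$ is the minimum of $\sum_j\|a_j-Wa_j\|^2+\tau\operatorname{tr}(W^*W)$ over linear operators $W$. This is the risk, in white noise, of the best single linear smoother applied to all $p$ curves. When $p\to\infty$ and $N(\mathbf a)=o(p)$, no equivariant estimator improves on it to first order.

*Remark.* The bound also applies to the prediction error of any $\hat m(u,x)$ that is unchanged when $x$ and all $X_i$ are rotated together. Indeed, averaging $x\,\hat m(u,x)$ over $x\sim N(0,I_p)$ gives an equivariant estimator, whose error is no larger by Bessel's inequality. Invariant rules in which the bandwidth depends on $x$ or on $X_i$ are therefore covered.

**THEOREM 2.** *Under conditions* (1)–(4),

$$R_{all}\asymp n^{-2s/(2s+1)},\qquad R_{con}\asymp n^{-(2s-1)/(2s)}, \tag{3.1}$$

$$R_{ideal}\asymp R_{opt}\asymp R_{var}\asymp\min\big\{p^{1/(2s+1)}n^{-2s/(2s+1)},\ n^{-(2s-1)/(2s)}\big\}, \tag{3.2}$$

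$$R_{eq}\asymp\min\big\{n^{-2s/(2s+1)}+p/n,\ n^{-(2s-1)/(2s)}\big\}. \tag{3.3}$$

*Suppose also that $p\le n^{(2s-1)/(2s+1)}$. If each component of $\hat{\mathbf a}_h(u)$ is evaluated at the $h\in\mathcal H$ minimizing its own conditional mean squared error, then the worst-case risk per coefficient is $O(n^{-2s/(2s+1)})$.*

*Remark.* The rates (3.1) are the familiar nonlinear and linear rates and serve as benchmarks. The new statements are (3.2), (3.3) and the last assertion, which shows that the loss in (3.2) comes from sharing the bandwidth. The estimator that we use to attain (3.3) requires an exhaustive search and is not meant for computation.

To state the exact constants, put $\Lambda=(nL^2/\sigma^2)^{1/(2s)}$ and $\rho_n=\sigma^2\Lambda/n$, and define

$$C_*=\frac1{2s\sin\{\pi/(2s)\}},\qquad C_K=\min_{t>0}\big\{\|\psi\|^2t^{2s-1}+\|K^*\|^2/t\big\}.$$

Let $t_K$ be the minimizer. Let $\mathbf a^\circ\in\mathcal A$ have components

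$$a_j^\circ(u)=L(u-j/p)_+^q/q!,\qquad j=1,\dots,p. \tag{3.4}$$

**THEOREM 3.** *Assume conditions* (1)–(4) *and $p/n^{1/(2s)}\to\infty$.*

(i) *Each of $R_{ideal}$, $R_{opt}$ and $R_{var}$ equals $\{C_K+o(1)\}\rho_n$. This value is attained by the nonrandom bandwidth equal to $h_n=t_K/\Lambda$ on $[h_n,1-h_n]$ and to $h_n/\log n$ elsewhere.*

(ii) *$R_{eq}=\{C_*+o(1)\}\rho_n$. The constant $C_*$ is approached arbitrarily closely by local polynomial fits with nonrandom bandwidths and nonrandom, possibly signed, kernels.*

*Both lower bounds hold at the single parameter $\mathbf a^\circ$.*

*Remark.* These are worst-case statements with growing $p$. They do not conflict with the fixed-$p$ results of Zhang and Lee, and they do not exclude large gains when the coefficients are rough at the same places.

## 4. SOME EXAMPLES

*Example 1.* Take $q=1$, $\beta=1/3$ and $p\asymp n^\kappa$. By Theorem 2, the worst-case risk per coefficient has order $n^{-r}$, with $r$ given in Table I.

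**TABLE I.** Exponents for local linear fitting

| Method | $0<\kappa\le1/5$ | $1/5\le\kappa\le1/4$ | $1/4\le\kappa<2/3$ |
|---|---|---|---|
| Best estimator | $4/5$ | $4/5$ | $4/5$ |
| Best equivariant estimator | $4/5$ | $1-\kappa$ | $3/4$ |
| Common variable bandwidth | $(4-\kappa)/5$ | $(4-\kappa)/5$ | $3/4$ |
| Constant bandwidth | $3/4$ | $3/4$ | $3/4$ |

For $1/5<\kappa<1/4$ all four rates differ.

*Example 2.* For $q=1$, each function in (3.4) is a straight line with at most one kink. When $p\gg n^{1/4}$, every interior window of the relevant width contains nearly the same large number of kinks. The vector $\mathbf a^\circ$ is then spatially homogeneous, although its components are not.

For the Epanechnikov kernel, $\psi(x)=(1-|x|)_+^3(3+|x|)/16$, so $\|\psi\|^2=11/1008$ and $\|K^*\|^2=3/5$. Hence

$$C_K=(176/7875)^{1/4}\approx0.387,\qquad C_*=2^{-3/2}\approx0.354,\qquad C_*/C_K>0.914.$$

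Under the conditions of Theorem 3, the asymptotic reduction in worst-case risk relative to the nonrandom bandwidth in part (i) is zero for every common variable bandwidth in $\mathcal H$. It is below 8.6% for every equivariant estimator.

## 5. PROOF OF THEOREMS

*Proof of Theorem 1.* We may assume that the risk is finite. The sample under $O\mathbf a$ has the law of $(U_i,OX_i,Y_i)_{i\le n}$ under $\mathbf a$. Thus the risk is the same at $\mathbf a$ and $O\mathbf a$, and we may take $G=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$. With $\bar{\mathbf a}=E_{\mathbf a}\hat{\mathbf a}$, we also have

$$E_{O\mathbf a}\hat{\mathbf a}=O\bar{\mathbf a}. \tag{5.1}$$

For $k<l$ let $A_{kl}=e_ke_l^T-e_le_k^T$. The path $t\mapsto e^{tA_{kl}}\mathbf a$ has score

$$S_{kl}=\sigma^{-2}\sum_i\varepsilon_iX_i^TA_{kl}\mathbf a(U_i)$$

at $t=0$. We have $ES_{kl}S_{k'l'}=n\sigma^{-2}\operatorname{tr}(A_{kl}GA_{k'l'}^T)$. The scores are therefore centred and orthogonal, with variances $n(\gamma_k+\gamma_l)/\sigma^2$.

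Let $\ell_t$ be the likelihood ratio along this path, and let $\Delta_t=(e^{tA_{kl}}-I)\mathbf a$. Since $\mathbf a$ is bounded,

$$E\ell_t^2=\big[E\exp\{(X^T\Delta_t(U))^2/\sigma^2\}\big]^n=1+t^2ES_{kl}^2+o(t^2).$$

So $(\ell_t-1)/t$ converges to $S_{kl}$ pointwise with convergence of second moments, and hence in $L^2$. We may thus differentiate (5.1), obtaining $E(\hat{\mathbf a}S_{kl})=A_{kl}\bar{\mathbf a}$. Bessel's inequality gives

$$E\|\hat{\mathbf a}-\bar{\mathbf a}\|^2\ge\frac1p{\sum}'\frac{\tau}{\gamma_k+\gamma_l}\|A_{kl}\bar{\mathbf a}\|^2,$$

where $\sum'$ runs over $k<l$ with $\gamma_k+\gamma_l>0$.

For any vector function $\mathbf g$, $\sum_{k<l}\|A_{kl}\mathbf g\|^2=(p-1)\|\mathbf g\|^2$. Adding the squared bias therefore yields

$$\mathrm{MSE}(\hat{\mathbf a},\mathbf a)\ge\frac1p{\sum}'\Big\{\|A_{kl}\bar{\mathbf a}-A_{kl}\mathbf a\|^2+\frac\tau{\gamma_k+\gamma_l}\|A_{kl}\bar{\mathbf a}\|^2\Big\}.$$

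The first inequality of the theorem follows from $\|x-y\|^2+c\|x\|^2\ge c\|y\|^2/(1+c)$ and $\|A_{kl}\mathbf a\|^2=\gamma_k+\gamma_l$.

For the second, put $\nu_k=\gamma_k/(\gamma_k+\tau)$. The ratio $(\gamma_k+\gamma_l)/(\gamma_k+\gamma_l+\tau)$ is at least $(\nu_k+\nu_l)/2$. It is also at least $\nu_k(1-\nu_l)+\nu_l(1-\nu_k)$. Summing these bounds over $k<l$ completes the proof. ∎

The other proofs use three lemmas. Below, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n,p,u,h$ or $\mathbf a\in\mathcal A$.

For given $u$ and $h$, let $T=\{t\in[-1,1]:u+ht\in[0,1]\}$. Define $\Gamma_T$, $K_T^*$ and $\psi_T$ as in Section 2, with $K1_T$ in place of $K$. Since $T$ contains $[0,1]$ or $[-1,0]$, the matrices $\Gamma_T^{-1}$ are uniformly bounded. The kernel $K_T^*$ reproduces polynomials of degree at most $q$. Consequently $\|K_T^*\|^2\ge1/2$, and $\psi_T$ is Lipschitz and vanishes outside $(-1,1)$.

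Define $B=(B_1,\dots,B_p)^T$, $\omega\ge0$, $v_h$ and $Q$ by

$$B_j(u,h)=h^q\int\psi_T\Big(\frac{x-u}h\Big)\mu_j(dx),\qquad \omega(u,h)^2=h^{2q}\sum_j\{|\mu_j|([u-h,u+h])\}^2,$$

$$v_h=\frac p{nh},\qquad Q(u,h)=|B(u,h)|^2+\sigma^2\|K_T^*\|^2v_h.$$

Then $|B|\le C\omega$, and $\omega$ is nondecreasing in $h$. By Fubini's theorem,

$$\int_0^1\omega(u,h)^2du\le2pL^2h^{2s-1},\qquad\int_0^1\omega(u,h)\,du\le2pLh^s. \tag{5.2}$$

**LEMMA 1.** *Under conditions* (1)–(4) *there is a sequence $\eta_n\to0$ with the following property. For each $\mathbf a\in\mathcal A$ and $u\in[0,1]$, with probability at least $1-n^{-2}$, the following hold for all $h\in\mathcal H$.*

(i) *The conditional bias $\mathbf b(u,h)$ of $\hat{\mathbf a}_h(u)$ satisfies $|\mathbf b-B|\le Cv_h^{1/2}\omega+n^{-2}$, and its conditional covariance has norm at most $C/(nh)$.*

(ii) *Both $M(u,h)$ and $|\hat{\mathbf a}_h(u)-\mathbf a(u)|^2$ differ from $Q(u,h)$ by at most $\eta_n(\omega^2+v_h)$.*

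*For windows contained in $[0,1]$, the same holds for a signed Lipschitz kernel supported on $[-1,1]$ with $\Gamma$ nonsingular, the fit being defined by the normal equations of* (2.2).

*Proof.* Define $\mathbf r$ by

$$r_j(y)=a_j(y)-P_j(y)-\int_{[0,u]}\frac{(y-x)^q}{q!}\mu_j(dx).$$

Then $\mathbf a-\mathbf r$ is a polynomial of degree at most $q$, $\mathbf r(u)=0$, and $|\mathbf r(y)|\le\omega(u,h)$ for $|y-u|\le h$. Also $B=\int K_T^*(t)\mathbf r(u+ht)\,dt$.

First fix $h$ and put $t_i=(U_i-u)/h$. For bounded $\phi$ supported on $[-1,1]$, let

$$S_\phi=\frac1{nh}\sum_i\phi(t_i)X_iX_i^T,\quad R_\phi=\frac1{nh}\sum_i\phi(t_i)X_iX_i^T\mathbf r(U_i),\quad Z_\phi=\frac1{nh}\sum_i\phi(t_i)X_i\varepsilon_i.$$

Test $S_\phi$, $R_\phi/\omega$ or $Z_\phi$ against fixed unit vectors; if $\omega=0$, then $R_\phi=0$. The result has the form $(nh)^{-1}\sum_i\xi_i$, with independent $\xi_i$ satisfying $E|\xi_i|^k\le hC^kk!$. By Bernstein's inequality, it deviates from its mean by more than $x\le1$ with probability at most $2e^{-cnhx^2}$.

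Take $x=Cv_h^{1/2}$, which tends to zero uniformly by condition (4), and use a $1/4$-net of the unit sphere with at most $9^p$ points. With probability at least $1-e^{-p}$,

$$\Big\|S_\phi-I_p\int_T\phi\Big\|\le Cv_h^{1/2},\quad\Big|R_\phi-\int_T\phi(t)\mathbf r(u+ht)dt\Big|\le Cv_h^{1/2}\omega,\quad|Z_\phi|\le Cv_h^{1/2}. \tag{5.3}$$

Form the block arrays $\mathbf S=(S_{t^{i+j}K})$, $\tilde{\mathbf S}=(S_{t^{i+j}K^2})$, $\mathbf R=(R_{t^iK})$ and $\mathbf Z=(Z_{t^iK})$, for $0\le i,j\le q$. The error $\hat{\mathbf a}_h(u)-\mathbf a(u)$ is the first block of $\mathbf S^{-1}(\mathbf R+\mathbf Z)$. Its conditional covariance is the first diagonal block of $\sigma^2(nh)^{-1}\mathbf S^{-1}\tilde{\mathbf S}\mathbf S^{-1}$.

By (5.3), $\|\mathbf S^{-1}-\Gamma_T^{-1}\otimes I_p\|\le Cv_h^{1/2}$. Thus $|\mathbf b-B|\le Cv_h^{1/2}\omega$, and the covariance is $\sigma^2(nh)^{-1}\{\|K_T^*\|^2I_p+O(v_h^{1/2})\}$ in operator norm. This proves (i) and the assertion about $M$ at this $h$. It also gives

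$$|\hat{\mathbf a}_h(u)-\mathbf a(u)-B-Z_{K_T^*}|\le Cv_h^{1/2}(\omega+v_h^{1/2}).$$

Given all $U_i$ and $\varepsilon_i$, the vector $Z_{K_T^*}$ is $N(0,wI_p)$, where $w=(nh)^{-2}\sum_iK_T^*(t_i)^2\varepsilon_i^2$. The same Bernstein bound gives $nhw=\sigma^2\|K_T^*\|^2+O(v_h^{1/2})$. Normal and chi-squared tail bounds give

$$|B+Z_{K_T^*}|^2=(|B|^2+pw)\big\{1+O\big(\sqrt{\log n/p}\big)\big\}$$

outside an event of probability $n^{-20}$. This proves (ii) at this $h$.

Since $p/\log n\to\infty$, a union bound makes these statements simultaneous on a grid in $\mathcal H$ of mesh $n^{-15}$ that starts at $n^{-\beta}$. Except with exponentially small probability, $\sum_i(|X_i|^2+\varepsilon_i^2)\le Cnp$. On that event $\mathbf S,\tilde{\mathbf S},\mathbf R,\mathbf Z,B$ and $\|K_T^*\|^2$ are Lipschitz in $h$ with constant $Cn^4$. Rounding $h$ down to the grid thus changes the bias, covariance, squared error, $M$ and $Q$ by $O(n^{-5})$, and does not increase $\omega$. As $v_h\ge1/n$, the lemma follows. ∎

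On the event in Lemma 1 the squared error is $o(p)$, so the projection in Section 2 is inactive. The complementary event contributes $O(pn^{-2})$ to the risk at $u$, which is negligible throughout. Statement (i) and the assertion about $M$ concern only $\mathscr D$. Hence an upper bound obtained from them for a nonrandom bandwidth function also holds for $h_{opt}$.

Put

$$m=n^{1/(2s+1)},\qquad D=\min\{(np)^{1/(2s+1)},\,n^{1/(2s)}\},\qquad\mathcal G=\{2^{-k}/m:k=0,1,\dots\}\cap\mathcal H.$$

The rate in (3.2) is $D/n$. Let $h^*(u)$ be the largest $h\in\mathcal G$ with $\omega(u,h)^2\le v_h$. If there is none, let $h^*(u)=h_0:=\min\mathcal G$.

**LEMMA 2.** *Under condition* (3), *for every $p\ge1$ and $\mathbf a\in\mathcal A$,*

$$\int_0^1\{\omega(u,h^*(u))^2+v_{h^*(u)}\}\,du\le CpD/n.$$

*Proof.* We have $\omega(u,h^*)^2\le v_{h^*}+\omega(u,h_0)^2$. The last term has integral $O(p/n)$, by (5.2) and $h_0\le2n^{-1/3}$.

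If $h^*(u)=h<1/D$, then $2h\in\mathcal G$ because $D\ge m$, and so $\omega(u,2h)^2>v_{2h}$. By Markov's inequality and the two bounds in (5.2), the set of such $u$ has measure at most

$$C\min\{nh^{2s},(nph^{2s+1})^{1/2}\}\le C(Dh)^2.$$

Therefore $\int du/h^*(u)\le D+C\sum_{h\in\mathcal G,\,h<1/D}D^2h\le CD$. ∎

**LEMMA 3.** *Let $a_j(u)=\ell(u-j/p)_+^q/q!$ with $0<\ell\le L$, and put $\lambda=(n\ell^2/\sigma^2)^{1/(2s)}$. There is $c_0\in(0,1)$ such that $c\lambda\le N(\mathbf a)\le C\lambda$ whenever $1\le\lambda\le c_0p$. If $\lambda\to\infty$ and $\lambda/p\to0$, then $\liminf N(\mathbf a)/\lambda\ge C_*$.*

*Proof.* For $g\in L^2[0,1]$, let $F(x)=\int_0^1(u-x)_+^qg(u)\,du/q!$, so that $F^{(s)}=g$. Consider the two quadratic forms in $g$ given by $\|F\|^2$ and $p^{-1}\sum_jF(j/p)^2$.

The first belongs to the covariance operator of $q$ times integrated Brownian motion. Its eigenvalues $\kappa_k$ are positive and satisfy $\kappa_k\sim(\pi k)^{-2s}$ (Gao *et al.*, 2003). The second has leading eigenvalues $\gamma_k/(p\ell^2)=\lambda^{-2s}\gamma_k/\tau$, for $k\le p$.

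For $\lambda\ge1$, the standard interpolation inequality on $[0,1]$ gives $\|F'\|\le C(\lambda\|F\|+\lambda^{1-s}\|F^{(s)}\|)$. Thus, with $\theta=C\lambda/p$,

$$\Big|\frac1p\sum_jF(j/p)^2-\|F\|^2\Big|\le\frac2p\|F\|\|F'\|\le\theta\big(\|F\|^2+\lambda^{-2s}\|g\|^2\big).$$

For $\theta<1$, the min-max principle now yields

$$|\gamma_k/\tau-\lambda^{2s}\kappa_k|\le\theta(\lambda^{2s}\kappa_k+1),\qquad k\le p. \tag{5.4}$$

If $c_0$ is small, this gives $\gamma_k/\tau\ge c$ for $k\le\lambda$, so $N(\mathbf a)\ge c\lambda$. It also gives

$$N(\mathbf a)\le\sum_k\min\{1,C(\lambda/k)^{2s}\}+\theta p\le C\lambda.$$

If $\lambda\to\infty$ and $\lambda/p\to0$, then (5.4) shows that $\gamma_{\lceil\lambda x\rceil}/\tau\to(\pi x)^{-2s}$ for every $x>0$. By Fatou's lemma,

$$\liminf N(\mathbf a)/\lambda\ge\int_0^\infty\frac{dx}{1+(\pi x)^{2s}}=C_*.\qquad∎$$

*Proof of Theorem 2.*

*Step 1: constant bandwidth.* By Lemma 1 and (5.2), the risk per coefficient is at most $C\{h^{2s-1}+1/(nh)\}$. If $a_j(u)=L(u-1/2)_+^q/q!$ for all $j$, then $\int|B|^2du=pL^2\|\psi\|^2h^{2s-1}$, and Lemma 1 gives a lower bound of the same order. Minimizing over $h$ gives the rate of $R_{con}$.

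*Step 2: upper bounds for variable bandwidths.* Lemmas 1 and 2 give $R_{opt}\le CD/n$.

For $R_{var}$ we use the rule of Lepski *et al.* (1997). On the event in Lemma 1, $|\hat{\mathbf a}_h(u)-\mathbf a(u)|\le C_1(\omega+v_h^{1/2})$ for some constant $C_1$. Let $\hat h(u)$ be the largest $h\in\mathcal G$ such that

$$|\hat{\mathbf a}_h(u)-\hat{\mathbf a}_{h'}(u)|\le4C_1v_{h'}^{1/2}\quad\text{for all }h'\in\mathcal G\text{ with }h'\le h.$$

On that event $h^*(u)$ passes this test, trivially if $h^*=h_0$ and otherwise by the monotonicity of $\omega$. So $\hat h\ge h^*$, and the error at $\hat h$ is at most $5C_1\{\omega(u,h^*)+v_{h^*}^{1/2}\}$. Lemma 2 gives $R_{var}\le CD/n$.

For the last assertion of the theorem, define $\omega_j$ and $h_j^*$ from $a_j$ alone, as in the case $p=1$. By Lemma 1(i), the conditional mean squared errors of the components at the bandwidths $h_j^*(u)$ sum to at most

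$$C\sum_j\Big\{\omega_j(u,h_j^*)^2+\frac1{nh_j^*}\Big\}+2\sum_{h\in\mathcal G}|\mathbf b(u,h)-B(u,h)|^2.$$

By Lemma 2 with $p=1$, the first sum has integral $O(pm/n)$. The second is at most $C\sum_{h\in\mathcal G}(v_h\omega^2+n^{-4})$, whose integral is $O(p^2m^{-2q}/n+n^{-3})$ by (5.2). This is $O(pm/n)$ when $p\le m^{2s-1}$. The componentwise optimal bandwidths do at least as well.

*Step 3: lower bound for $R_{ideal}$.* Let $\pi_s$ be the monic orthogonal polynomial of degree $s$ for the weight $K$. It is even and has simple zeros, so $\pi_s(0)\ne0$. Since $K^*$ annihilates $\pi_s$ and reproduces $t^s-\pi_s$,

$$s!\int\psi=\int t^sK^*(t)\,dt=-\pi_s(0)\ne0.$$

Put $k=\lceil D/p\rceil$ and $J=kp$. Then $J\ge D\ge k$ and $n\le kD^{2s}\le2n$. In (2.1), take $P_j=0$ and let $\mu_j$ put mass $L/k$ at each point $i/J$ with $1\le i\le J$ and $i\equiv j\pmod p$. Then $\mathbf a\in\mathcal A$, and the atoms of each $\mu_j$ are $1/k$ apart.

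Fix $u\in[n^{-\alpha},1-n^{-\alpha}]$. Since $\psi$ is Lipschitz with compact support,

$$\sum_{i=1}^J\psi\Big(\frac{i/J-u}h\Big)^r=Jh\int\psi^r+O(1),\qquad r=1,2. \tag{5.5}$$

Let $C_0$ be a large constant, and first suppose that $h\ge C_0/D$.

- If $2h<1/k$, each $\mu_j$ has at most one atom in the window. Then (5.5) with $r=2$ gives $|B|^2\ge cph^{2s-1}/k$.
- If $2h\ge1/k$, then (5.5) with $r=1$ gives $|B|^2\ge p^{-1}(\sum_jB_j)^2\ge cph^{2s}$.

In both cases $|B|^2\ge cph^{2s-1}(h+1/k)$. Bounding a sum of squares by its largest term times the sum, we also have

$$\omega^2\le h^{2q}\cdot L\Big(2h+\frac1k\Big)\cdot\frac Lk(2Jh+1)\le Cph^{2s-1}\Big(h+\frac1k\Big). \tag{5.6}$$

Thus $\omega^2+v_h\le CQ$, and $Q\ge cpD^{1-2s}/k\ge cpD/n$.

Now suppose that $h<C_0/D$. Monotonicity and (5.6) at $C_0/D$ give $\omega^2\le CpD/n\le Cv_h$. So again $\omega^2+v_h\le CQ$ and $Q\ge cpD/n$.

By Lemma 1(ii), with probability at least $1-n^{-2}$, the squared error at $u$ is at least $Q/2\ge cpD/n$ for all $h\in\mathcal H$ simultaneously. Integrating over $u$ gives $R_{ideal}\ge cD/n$, and (3.2) follows.

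*Step 4: lower bounds for $R_{all}$ and $R_{eq}$.* Let $\chi\ne0$ be smooth and supported in $(0,1)$, and let $m_1=\lceil m\rceil$. For small $c$, the functions

$$a_j(u)=cm_1^{-s}\sum_{i=0}^{m_1-1}\xi_{ji}\chi(m_1u-i),\qquad\xi_{ji}\in\{0,1\},$$

define elements of $\mathcal A$. Changing one of the $pm_1$ bits changes $\mathbf a$ by a squared distance of order $1/n$, and the corresponding Kullback–Leibler divergence is bounded. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $R_{all}\ge cm/n$.

Next choose $\ell$ in Lemma 3 so that $\lambda=\min(\Lambda,c_0p)$. Theorem 1 gives $R_{eq}\ge c\min(\Lambda,p)/n$. Together with $R_{eq}\ge R_{all}$, this is the lower bound in (3.3).

*Step 5: upper bounds for $R_{all}$ and $R_{eq}$.* The possible functions $a_j$ lie in the $L^2$ closure of a bounded subset of the Sobolev space $W_1^s[0,1]$. Such a set has $L^2$ metric entropy at most $C\epsilon^{-1/s}$ at radius $\epsilon$ (Birman and Solomjak, 1967).

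Let $\mathcal S$ be the space of piecewise polynomials of degree at most $q$ on $\lceil n^{1/3}\rceil$ equal cells. Taylor expansion on each cell shows that every possible $a_j$ is within squared distance $Cn^{-(2s-1)/3}\le C/n$ of $\mathcal S$. Project an $m^{-s}$-net onto $\mathcal S$. This gives a set $\mathcal N\subset\mathcal S$ with $\log\#\mathcal N\le Cm$, such that each $\mathbf a\in\mathcal A$ has some $\mathbf a^0\in\mathcal N^p$ with $\|\mathbf a-\mathbf a^0\|^2\le Cpm/n$.

Write $\|\mathbf g\|_n^2=n^{-1}\sum_i\{X_i^T\mathbf g(U_i)\}^2$. Apply the first bound of (5.3) on each cell, with $\phi$ a product of two Legendre polynomials. Since $p=o(n^{2/3})$ and $p/\log n\to\infty$, with probability at least $1-n^{-2}$,

$$\|\mathbf g\|^2\le2\|\mathbf g\|_n^2\quad\text{for all }\mathbf g\in\mathcal S^p. \tag{5.7}$$

For $\mathbf g\in\mathcal N^p$, consider the linear space $V_{\mathbf g}=\{A\mathbf g:A\in\mathbb R^{p\times p}\}\subset\mathcal S^p$, of dimension at most $d=p^2$. Let $\hat{\mathbf a}$ be the least squares estimator over the union of these spaces, with ties broken by a fixed ordering of $\mathcal N^p$. Set it to zero if (5.7) fails. A rotation of the $X_i$ preserves (5.7) and the minimal residual sum of squares of each space, and it rotates each minimizer. Hence $\hat{\mathbf a}$ is equivariant.

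On (5.7), comparison of the residual sums of squares of $\hat{\mathbf a}$ and $\mathbf a^0$ gives

$$\|\hat{\mathbf a}-\mathbf a^0\|_n\le2\|\mathbf a-\mathbf a^0\|_n+2n^{-1/2}\max_{\mathbf g\in\mathcal N^p}|\Pi_{\mathbf g}\boldsymbol\varepsilon|.$$

Here $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$, and $\Pi_{\mathbf g}$ projects onto the fitted-value vectors of the span of $V_{\mathbf g}$ and $\mathbf a^0$. Given $\mathscr D$, each $|\Pi_{\mathbf g}\boldsymbol\varepsilon|^2/\sigma^2$ is chi-squared with at most $d+1$ degrees of freedom. The expected maximum of these variables is therefore at most $C(d+pm)$. Also $E\|\mathbf a-\mathbf a^0\|_n^2=\|\mathbf a-\mathbf a^0\|^2$.

After the projection of Section 2, which preserves equivariance, we obtain $\mathrm{MSE}\le C(d+pm)/n$. Thus $R_{eq}\le C(p+m)/n$. Since also $R_{eq}\le R_{con}$, (3.3) follows. The same argument with $V_{\mathbf g}=\mathbb R\mathbf g$ and $d=1$ gives $R_{all}\le Cm/n$. ∎

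*Proof of Theorem 3.* (i) Take $\mathbf a=\mathbf a^\circ$ and $u\in[n^{-\alpha},1-n^{-\alpha}]$. By (5.5) with $J=p$,

$$|B|^2=pL^2\|\psi\|^2h^{2s-1}+O(h^{2q}),\qquad\omega^2\le L^2h^{2q}(2ph+1).$$

Considering $h\ge1/\Lambda$ and $h<1/\Lambda$ separately shows that $h^{2q}\le C(\Lambda/p)(ph^{2s-1}+v_h)$. Since $\Lambda/p\to0$, Lemma 1 gives, with probability at least $1-n^{-2}$ and uniformly in $h\in\mathcal H$,

$$\frac1p|\hat{\mathbf a}_h(u)-\mathbf a^\circ(u)|^2=\{1+o(1)\}\Big\{L^2\|\psi\|^2h^{2s-1}+\frac{\sigma^2\|K^*\|^2}{nh}\Big\}.$$

Substituting $h=t/\Lambda$ shows that the last bracket has minimum $C_K\rho_n$. Hence $R_{ideal}\ge\{C_K+o(1)\}\rho_n$.

Conversely, let $h=t/\Lambda$ with $t$ fixed. For every $\mathbf a\in\mathcal A$, Minkowski's integral inequality gives

$$\int_h^{1-h}B_j(u,h)^2du\le L^2\|\psi\|^2h^{2s-1}.$$

On the two remaining strips use the bandwidth $h/\log n$. By (5.2), they contribute at most $C\{(h/\log n)^{2s-1}+\log n/n\}=o(\rho_n)$ per coefficient. By Lemma 1 and (5.2), the worst-case risk per coefficient is at most

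$$\{\|\psi\|^2t^{2s-1}+\|K^*\|^2/t+o(1)\}\rho_n. \tag{5.8}$$

Taking $t=t_K$ bounds both $R_{var}$ and $R_{opt}$, and proves (i).

(ii) By Lemma 3, $N(\mathbf a^\circ)=o(p)$ and $N(\mathbf a^\circ)\ge\{C_*+o(1)\}\Lambda$. Theorem 1 then gives $p^{-1}\mathrm{MSE}(\hat{\mathbf a},\mathbf a^\circ)\ge\{C_*+o(1)\}\rho_n$, uniformly over equivariant estimators.

For the upper bound, let $H$ be the function with Fourier transform $1/(1+w^{2s})$. This is the equivalent kernel of spline smoothing (Silverman, 1984). It is even, Lipschitz and smooth away from zero, and all its derivatives decay exponentially. Since $s$ is even, $H+H^{(2s)}=\delta_0$ in the sense of distributions. By Plancherel's identity,

$$\|H^{(s)}\|^2+\|H\|^2=\frac1{2\pi}\int\frac{dw}{1+w^{2s}}=C_*.$$

Let $\chi\ge0$ now be smooth, even, supported in $[-1,1]$ and equal to one near zero. For $b\ge1$, put

$$\psi_b=-\{H\chi(\cdot/b)\}^{(s)}+\chi/b,\qquad K_b=\delta_0+\psi_b^{(s)}.$$

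By Leibniz's rule, $K_b$ equals $H\chi(\cdot/b)$ plus smooth terms of $L^2$ norm $O(1/b)$. It is therefore a Lipschitz function supported in $[-b,b]$, and $\|\psi_b\|^2+\|K_b\|^2\to C_*$ as $b\to\infty$.

Integration by parts shows that $K_b$ has integral one, that its moments of orders $1,\dots,q$ vanish, and that its moment of order $s$ is $s!\int\chi/b\ne0$. Its moment matrix thus consists of the entry $1$ and an anti-triangular block with nonzero antidiagonal. This matrix is nonsingular, and $K_b$ is its own equivalent kernel. Its Peano kernel is $\psi_b$, because both functions have compact support and $s$th derivative $K_b-\delta_0$.

Use the kernel $bK_b(b\,\cdot)$ with $h=b/\Lambda$ on $[h,1-h]$, and the kernel $K$ with bandwidth $h/\log n$ on the strips. The resulting estimator is equivariant. By the last sentence of Lemma 1, the derivation of (5.8) applies to it, and gives

$$\limsup_{n\to\infty}R_{eq}/\rho_n\le\|\psi_b\|^2+\|K_b\|^2.$$

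Letting $b\to\infty$ completes the proof. ∎
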